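# Collapse of finite swarms under high-dimensional continuification control and incompressible perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the robustness of high-dimensional continuification control to velocity perturbations passes from the density to the agents. We consider noiseless agents on a torus of dimension $d\ge2$, controlled with gain $K_{\rm p}$ through a curl-free flux and a Gaussian density estimate of small bandwidth $h$. For every static, smooth, positive target and every collision-free start within distance $h/|\log h|$ of it, we construct a divergence-free perturbation that gathers all agents in an arbitrarily small ball and holds them there. The perturbation depends on the initial positions. Its amplitude is $O(K_{\rm p}h+F)$, where $F$ is the interaction strength, uniformly in the number of agents. Without interactions the order $K_{\rm p}h$ is optimal, and for large planar swarms starting on a uniform target the threshold is $(0.3816\ldots+O(h))K_{\rm p}h$. Finally, we consider non-interacting agents starting on a grid, with a uniform target and a bandwidth proportional to the spacing. A fixed smooth incompressible flow then causes an $L^2$ error whose large-swarm limit is independent of the gain and can be arbitrarily large.

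## I. Introduction

Continuification control steers a large population by designing a feedback for its density and converting that feedback into individual velocities [2], [3]. In more than one dimension, the conversion involves three choices [1], [4]. The density is estimated with a Gaussian kernel of bandwidth $h$, the control flux is taken to be curl-free, and each agent receives the flux at its position divided by the estimated density. Maffettone, di Bernardo and Porfiri [1] proved that the macroscopic closed loop tolerates any bounded velocity perturbation with bounded divergence, with a residual error $O(1/K_{\rm p})$ at large gain $K_{\rm p}$. For an incompressible perturbation and a uniform target, their bound is zero.

That guarantee concerns the density equation. Here we ask how strong a perturbation of the same class must be to collapse the actual swarm. We prove three results for noiseless agents, static smooth positive targets and small $h$.

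(i) If the swarm starts close to the target, amplitude $O(K_{\rm p}h+F)$ suffices, where $F$ measures the interactions. This holds for every sensing radius, and adding agents does not help (Theorem 1).

(ii) Without interactions, amplitude $(\kappa_d-o(1))K_{\rm p}h$ is necessary, with $\kappa_d$ explicit. The constant is sharp for the uniform target in the plane (Theorems 2 and 3).

(iii) Bounding derivatives of the perturbation does not restore the $L^2$ guarantee. We show this through an exact limit for the error of non-interacting agents that start on a grid and have a uniform target (Theorem 4).

The mechanism behind (i) is the division by the density. A cluster of mass $M$ generates a flux of order at most $K_{\rm p}Mh^{1-d}$, while its estimated density is of order $Mh^{-d}$. Clusters of comparable mass therefore repel at speed $O(K_{\rm p}h)$, however heavy they are. An incompressible flow can merge them repeatedly, because agents occupy no volume.

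The review [5] names the certification of the conversion at finite size as the leading open challenge in this area. Input-to-state stability is known for a mean-field loop with estimation errors [6], and for gradient flows of measures with kernel and particle approximations [7]. The closest finite-swarm result is that of Kalise, Moschen and Pavliotis [8]. They prove local robustness over exponentially long times, for noisy agents under a different feedback that uses moments and no density estimate. We know of no earlier disturbance threshold for the discretized loop of [1].

We borrow several tools. Prescribing a divergence-free field at finitely many points is standard, see for example [9]. Theorem 4 uses the consistency and stability scheme of vortex methods [10], where the loss of accuracy on distorted grids is well known [11].

Section II fixes notation and Section III states the problem. Section IV constructs the collapse, Section V studies its threshold, and Section VI treats perturbations with bounded derivatives.

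## II. Mathematical preliminaries

Let $\Omega=(\mathbb R/2\pi\mathbb Z)^d$ with $d\ge2$, and let $\lambda$ be its uniform probability measure. We write $|\cdot|$ for the Euclidean norm and the induced distance on $\Omega$, and $D^j$ for derivatives of order $j$. Positive constants $c,C$ may change from line to line.

**Definition 1 (Bottleneck distance).** For probability measures on $\Omega$, we write $\operatorname{dist}(\mu,\nu)\le\delta$ if there are random points with laws $\mu$ and $\nu$ that are almost surely at most $\delta$ apart.

Let $\gamma_r(\mathbf x)=(2\pi r^2)^{-d/2}\mathrm e^{-|\mathbf x|^2/2r^2}$, and let $k_r$ be its periodization. For a smooth function $\phi$, set
$$\mathcal E\phi=-\int_0^\infty r\,\nabla k_r*\phi\,\mathrm dr .$$
Since $\partial_rk_r=r\nabla^2k_r$, this is the periodic gradient field whose divergence is $\phi$ minus its mean. Since $k_r*k_h=k_{\sqrt{r^2+h^2}}$, every finite measure $\mu$ satisfies
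$$\mathcal E(k_h*\mu)=-\int_h^\infty r\,\nabla k_r*\mu\,\mathrm dr .\tag{1}$$

**Lemma 1 (Gaussian bounds).** Fix $A>0$. For $j=1,2,3$ and all $r>0$,
$$\sup_{|\mathbf z|\le Ar}|D^jk_r(\mathbf x+\mathbf z)|\le Cr^{-j}\mathrm e^{-r}k_{2r}(\mathbf x).\tag{2}$$
If $\ell\le2\pi$ and $\mu$ is within distance $A\ell$ of a density bounded by $A$, then
$$\|k_r*\mu\|_\infty\le C(1+\ell/r)^d.\tag{3}$$

*Proof.* For $r\le1$, (2) holds for $\gamma_r$ and can be summed over translates. For $r\ge1$, the Fourier series gives $|D^jk_r|\le C\mathrm e^{-r^2/2}$, while $k_{2r}\ge c$. For (3), every cube of side $\ell$ has mass at most $C\ell^d$, and the suprema of $\gamma_r$ over a tiling by such cubes add up to at most $Cr^{-d}(1+r/\ell)^d$. ∎

**Lemma 2 (Moser [12]).** Every smooth positive probability density on $\Omega$ is the image of $\lambda$ under a smooth diffeomorphism of $\Omega$.

**Lemma 3 (Calderón–Zygmund inequality [13]).** The map $\mathbf G\mapsto\mathcal E(\nabla\cdot\mathbf G)$ is bounded on $L^p(\Omega)$ for $1<p<\infty$.

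## III. Model and Problem Statement

We consider $N$ agents with dynamics
$$\dot{\mathbf x}_i=\frac1N\sum_{j\ne i}\mathbf f(\mathbf x_i-\mathbf x_j)+\mathbf u_i+\mathbf W(\mathbf x_i,t).\tag{4}$$
The total mass is normalized to one, which amounts to rescaling $\mathbf f$ in [1]. The kernel is smooth away from the origin and satisfies
$$|\mathbf f(\mathbf z)|+|\mathbf z|\,|D\mathbf f(\mathbf z)|\le F.$$
For a sensing radius $\Delta\in(0,\infty]$, let $\hat{\mathbf f}=\mathbf f\,\mathbb 1_{|\mathbf z|\le\Delta}$. The target $\rho^{\rm d}$ is a static, smooth, positive probability density, and $\mathbf V^{\rm d}=\mathbf f*\rho^{\rm d}$.

### A. The discretized controller

Let $\mu=N^{-1}\sum_i\delta_{\mathbf x_i}$, $\rho=k_h*\mu$ and $e=\rho^{\rm d}-\rho$. The inputs are
$$q=K_{\rm p}e+\nabla\cdot(\rho\hat{\mathbf V}),\qquad \hat{\mathbf V}=\mathbf V^{\rm d}-\hat{\mathbf f}*e,\qquad \mathbf u_i=-\frac{(\mathcal Eq)(\mathbf x_i)}{\rho(\mathbf x_i)}.\tag{5}$$
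They are smooth functions of the positions. This is the law of [1], with the Poisson equation solved exactly and the term $\nabla\cdot(\rho^{\rm d}\mathbf V^{\rm d})$ added to $q$. That term vanishes for the static targets admitted in [1], and it extends the macroscopic error equations of [1] to all other static targets.

### B. Problem statement

A *perturbation of amplitude $\bar W$* is a smooth field with $\nabla\cdot\mathbf W=0$ and $|\mathbf W|\le\bar W$. For such fields and unlimited sensing, [1, Theorem 3] shows that the error of the macroscopic model obeys
$$\limsup_{t\to\infty}\|e\|_2\le\frac{\bar W}{K_{\rm p}}\sum_{j=1}^d\|\rho^{\rm d}_{x_j}\|_2.\tag{6}$$

**Definition 2 (Collapse threshold).** Given distinct initial positions, $W_{\rm c}$ is the infimum of those $\bar W$ such that, for every $\varepsilon>0$, some perturbation of amplitude $\bar W$ brings the diameter of the swarm below $\varepsilon$.

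Our problem is to determine $W_{\rm c}$. In Sections IV and V, constants depend only on $d$ and $\rho^{\rm d}$, and on $A$ where it appears.

## IV. Collapse under incompressible perturbations

We first reduce the problem to finding a path of configurations along which the inputs are small. Two further lemmas bound the two terms of the flux.

**Lemma 4.** Let $\mathbf p_1,\dots,\mathbf p_N:[0,1]\to\Omega$ be $J$-Lipschitz paths starting at the distinct points $\mathbf x_i(0)$. They may meet afterwards. Suppose that $F+|\mathbf u_i|\le B<\bar W$ along them, for all $i$. Then, for every $\varepsilon>0$ and $T>J/(\bar W-B)$, some perturbation of amplitude $\bar W$ gives $|\mathbf x_i(t)-\mathbf p_i(1)|\le\varepsilon$ for all $i$ and all $t\ge T$.

*Proof.* Traverse the paths during a compact subinterval of $(0,T)$ at speed less than $\bar W-B$, keep them constant outside it, and mollify in time. Add $\vartheta(t)\mathbf a_i$ to the $i$th path, where $\vartheta$ is smooth, zero at $t=0$, positive for $t>0$ and constant for $t\ge T$.

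Paths $i$ and $j$ now meet only if $\mathbf a_i-\mathbf a_j$ belongs to a countable union of smooth curves. This set is null because $d\ge2$. We may thus choose arbitrarily small $\mathbf a_i$ for which the resulting paths $\tilde{\mathbf p}_i$ never meet. They then stay more than $2\sigma$ apart, for some $\sigma\in(0,1)$. If the modifications are small enough, the endpoints move by at most $\varepsilon$ and, by continuity of the inputs, the vectors
$$\mathbf b_i(t)=\dot{\tilde{\mathbf p}}_i-\frac1N\sum_{j\ne i}\mathbf f(\tilde{\mathbf p}_i-\tilde{\mathbf p}_j)-\mathbf u_i$$
have norm at most $\bar W$.

Choose a smooth nonincreasing $\chi$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$, with $r\chi'(r)\ge-1$. For $r=|\mathbf z|$, define
$$\mathsf M(\mathbf z)=\chi(r)I+\frac{r\chi'(r)}{d-1}\Big(I-\frac{\mathbf z\mathbf z^\top}{r^2}\Big).$$
For a constant vector $\mathbf b$, the two terms of $\mathsf M\mathbf b$ have divergences $\pm\chi'(r)\,\mathbf b\cdot\mathbf z/r$, which cancel. The symmetric matrix $\mathsf M$ has eigenvalues in $[-1,1]$, and $\mathsf M(\mathbf 0)=I$. Hence
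$$\mathbf W(\mathbf x,t)=\sum_i\mathsf M\big((\mathbf x-\tilde{\mathbf p}_i(t))/\sigma\big)\,\mathbf b_i(t),$$
whose summands have disjoint supports, is a perturbation of amplitude $\bar W$. The paths $\tilde{\mathbf p}_i$ solve (4), and solutions are unique away from collisions. ∎

**Lemma 5.** Let the smooth diffeomorphism $\Psi$ map $\lambda$ to $\rho^{\rm d}$. Tile $\Omega$ by cubes of side $\ell$. Let $S$ map each cube into itself, with mean value over the cube equal to its center. Then, for $r\ge\ell$,
$$\Big|\int\nabla k_r(\mathbf x-\Psi S\mathbf y)\,\mathrm d\lambda(\mathbf y)-(\nabla k_r*\rho^{\rm d})(\mathbf x)\Big|\le C\ell^2r^{-3},$$
where $C$ depends on $\Psi$ only through bounds on its first two derivatives.

*Proof.* Put $\phi(\mathbf y)=\nabla k_r(\mathbf x-\Psi\mathbf y)$, so that the left side is $|\int(\phi\circ S-\phi)\,\mathrm d\lambda|$. By (2) and $(1+r)\mathrm e^{-r}\le1$, whenever $|\mathbf y'-\mathbf y|\le C\ell$ we have
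$$|D\phi(\mathbf y')|\le Cr^{-2}\mathrm e^{-r}k_{2r}(\mathbf x-\Psi\mathbf y),\qquad |D^2\phi(\mathbf y')|\le Cr^{-3}k_{2r}(\mathbf x-\Psi\mathbf y).\tag{7}$$
Expand $\phi$ about the center of each cube. The constant and linear terms contribute nothing. The remainders are controlled by (7) and $\int k_{2r}(\mathbf x-\Psi\mathbf y)\,\mathrm d\lambda\le\|\rho^{\rm d}\|_\infty$. ∎

**Lemma 6.** If $h\le1$, $h\le\ell\le2\pi$ and $\operatorname{dist}(\mu,\rho^{\rm d})\le A\ell$, then
$$\|\mathcal E\,\nabla\cdot(\rho\hat{\mathbf V})\|_\infty\le CF(\ell/h)^d.$$

*Proof.* Let $I(r)=\|D^2k_r*(\rho\hat{\mathbf V})\|_\infty$. It suffices to bound $\int_0^\infty rI(r)\,\mathrm dr$. We have $\|\hat{\mathbf V}\|_\infty+h\|D\hat{\mathbf V}\|_\infty\le CF$ and, by Lemma 1, $\|\rho\|_\infty+h\|D\rho\|_\infty\le C(\ell/h)^d$. Moving one derivative onto $\rho\hat{\mathbf V}$ gives
$$I(r)\le CF(\ell/h)^d/(rh)\quad\text{for }r\le h,$$
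while (2) and (3) give
$$I(r)\le CFr^{-2}(\ell/r)^d\quad\text{for }h\le r\le\ell.$$
Both ranges contribute at most $CF(\ell/h)^d$.

For the remaining range, write $e=k_h*(\rho^{\rm d}-\mu)+(\rho^{\rm d}-k_h*\rho^{\rm d})$. The coupling of Definition 1, applied to translates of a bounded function $\phi$, gives
$$\Big|\int\phi\,e\Big|\le C\int\operatorname*{osc}_{|\mathbf z-\mathbf y|\le A\ell}\phi(\mathbf z)\,\mathrm d\mathbf y+Ch^2\|\phi\|_1.\tag{8}$$
The points within $2A\ell$ of the origin or of $\{|\mathbf z|=\Delta\}$ have measure at most $C\ell$, and there the oscillation of $\hat{\mathbf f}$ is at most $2F$. Elsewhere it is at most $CF\ell/|\mathbf y|$, which is integrable because $d\ge2$. Thus $\|\hat{\mathbf f}*e\|_\infty\le CF\ell$.

Now let $r\ge\ell$ and split
$$\rho\hat{\mathbf V}=\rho^{\rm d}\mathbf V^{\rm d}-e\mathbf V^{\rm d}-\rho\,(\hat{\mathbf f}*e).$$
The first term has $C^1$ norm at most $CF$, so it contributes at most $CFr^{-1}\mathrm e^{-r}$ to $I(r)$. The second contributes at most $CF\ell r^{-3}$, by (2) and (8) with $\phi=D^2k_r(\mathbf x-\cdot)\mathbf V^{\rm d}$. So does the third, by (2) and (3). Hence $\int_\ell^\infty rI(r)\,\mathrm dr\le CF$. ∎

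**Theorem 1 (Collapse from the target).** There are $C_0,h_0>0$, depending only on $d$ and $\rho^{\rm d}$, with the following property. Let $h\le h_0$, and let the initial positions be distinct, with $\operatorname{dist}(\mu(0),\rho^{\rm d})\le h/|\log h|$. Suppose that
$$\bar W\ge C_0(K_{\rm p}h+F).$$
Then, for every $\mathbf x_*\in\Omega$ and $\varepsilon\in(0,h]$, some perturbation of amplitude $\bar W$ gives
$$\max_i|\mathbf x_i(t)-\mathbf x_*|\le\varepsilon\quad\text{and}\quad\|e(\cdot,t)\|_2\ge ch^{-d/2}\qquad\text{for all }t\ge C_0/\bar W.$$

*Proof.* Put $\delta=h/|\log h|$ and take $\Psi$ from Lemma 2. The labels $\mathbf y_i=\Psi^{-1}\mathbf x_i(0)$ have an empirical measure $\nu$ with $\operatorname{dist}(\nu,\lambda)\le C\delta<h/8$, if $h_0$ is small.

*The path.* For $\ell=2\pi2^{-j}$, let $\mathbf c_\ell(\mathbf y)$ be the center of the half-open dyadic cube of side $\ell$ containing $\mathbf y$. Let $\ell_0$ be the dyadic length in $[h,2h)$. There is one stage for each $\ell=\ell_0,2\ell_0,\dots,2\pi$. During that stage, agent $i$ is at $\Psi S\mathbf y_i$, where $s$ runs from $0$ to $1$ and
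$$S\mathbf y=\begin{cases}(1-s)\,\mathbf y+s\,\mathbf c_\ell(\mathbf y),&\ell=\ell_0,\\ (1-s)\,\mathbf c_{\ell/2}(\mathbf y)+s\,\mathbf c_\ell(\mathbf y),&\ell>\ell_0.\end{cases}$$
At the end all agents coincide, and we translate them to $\mathbf x_*$. Giving each stage a duration proportional to $\ell$ produces $C$-Lipschitz paths on $[0,1]$.

*The density at the agents.* Fix a stage and a value of $s$. Then $\operatorname{dist}(\mu,\rho^{\rm d})\le C\ell$. Every dyadic cube of side $\ell/2$ has $\nu$-mass at least $c\ell^d$. The agents labeled in it are within $Ch$ of each other in the first stage, and coincide in later stages. Therefore
$$\rho(\mathbf x_i)\ge c(\ell/h)^d\quad\text{for all }i.\tag{9}$$

*The flux.* Let $r\ge\ell$, and let $\phi$ be as in Lemma 5. Couple $Y\sim\lambda$ and $Y'\sim\nu$ so that $|Y-Y'|\le C\delta$. The map $S$ is $1$-Lipschitz on each dyadic cube of side $\ell/2$. Thus $|SY-SY'|\le C\delta$ unless $Y$ is within $C\delta$ of a face of such a cube. The exceptional set fills a fraction at most $C\delta/\ell$ of each cube, and on it $|SY-SY'|\le C\ell$.

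Conditionally on the cube containing $Y$, the mean of $|SY-SY'|$ is therefore at most $C\delta$. By (7),
$$\Big|\int\phi\circ S\,\mathrm d(\nu-\lambda)\Big|\le C\delta r^{-2}\mathrm e^{-r}.$$
Combining this with Lemma 5, and using Lemma 1 for $r\le\ell$, we obtain
$$r\,\|\nabla k_r*(\mu-\rho^{\rm d})\|_\infty\le C\begin{cases}(\ell/r)^d,&h\le r\le\ell,\\ \ell^2r^{-2}+\delta r^{-1}\mathrm e^{-r},&r\ge\ell.\end{cases}$$
Also $\int_0^hr\|\nabla k_r*\rho^{\rm d}\|_\infty\mathrm dr\le Ch^2$. By (1),
$$\|\mathcal Ee\|_\infty\le C\big(\ell^dh^{1-d}+\ell+\delta|\log h|+h^2\big)\le Ch(\ell/h)^d.\tag{10}$$

*Conclusion.* By (9), (10) and Lemma 6, $|\mathbf u_i|\le C(K_{\rm p}h+F)$ in every stage. The same holds during the final translation, where $\rho(\mathbf x_i)=k_h(\mathbf 0)$, $(\mathcal E\rho)(\mathbf x_i)=\mathbf 0$, and Lemma 6 applies with $\ell=2\pi$. For $C_0$ large, Lemma 4 with $B=\bar W/2$ gives the first claim. The second follows because $\rho\ge ch^{-d}$ within distance $h$ of $\mathbf x_*$. ∎

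**Remark.** With unlimited sensing and $\bar W=C_0(K_{\rm p}h+F)$, the macroscopic bound (6) is $O(h+F/K_{\rm p})$. The agents can nevertheless all be held near a point where the target is smallest. The perturbation is tailored to the initial positions and has large derivatives, but the hypotheses of [1] exclude neither feature.

## V. The collapse threshold

In this section $\mathbf f=\mathbf 0$ and $F=0$. Define
$$g(s)=\mathrm e^{-s^2/2},\qquad a(s)=s^{1-d}\int_0^s\tau^{d-1}g(\tau)\,\mathrm d\tau,\qquad\kappa_d=\max_{s>0}\frac{a(s)}{1+g(s)},$$
and let $s_d$ be a maximizer. In the plane,
$$\kappa_2=\max_{s>0}\frac{\tanh(s^2/4)}{s}=0.3816\ldots$$
Put $\mathbf A(\mathbf z)=a(|\mathbf z|)\,\mathbf z/|\mathbf z|$ and $\mathbf A(\mathbf 0)=\mathbf 0$. The substitution $\tau=|\mathbf z|/r$ gives
$$-\int_h^\infty r\,\nabla\gamma_r(\mathbf z)\,\mathrm dr=h\,\gamma_h(\mathbf 0)\,\mathbf A(\mathbf z/h).\tag{11}$$

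The first lemma says that, among all swarms of a given diameter in $\mathbb R^d$, two equal clusters expand most slowly. The second will show that repeating such a pair on a square lattice, along a diagonal, does not strengthen the repulsion.

**Lemma 7.** Let $\nu$ be a probability measure on $\mathbb R^d$ whose support has finite diameter $b>0$, attained at $\mathbf x,\mathbf x'$. Put $\mathbf n=(\mathbf x-\mathbf x')/b$ and
$$Z(\mathbf z)=\int g(|\mathbf z-\mathbf y|)\,\mathrm d\nu(\mathbf y),\qquad\mathbf v(\mathbf z)=\frac1{Z(\mathbf z)}\int\mathbf A(\mathbf z-\mathbf y)\,\mathrm d\nu(\mathbf y).$$
Then
$$(\mathbf v(\mathbf x)-\mathbf v(\mathbf x'))\cdot\mathbf n\ge\frac{2a(b)}{1+g(b)},$$
with equality for $\nu=(\delta_{\mathbf x}+\delta_{\mathbf x'})/2$.

*Proof.* Consider the increasing functions
$$\psi(s)=\frac{a(s)}{s\,g(s)}=\frac12\int_0^1(1-u)^{d/2-1}\mathrm e^{s^2u/2}\,\mathrm du,\qquad\omega(s)=\frac{\mathrm e^{bs}-1}{bs}=\int_0^1\mathrm e^{bsu}\,\mathrm du.$$
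We have $\psi'/\psi=sm_1$ and $\omega'/\omega=bm_2$, where $m_1,m_2$ are the means of $u$ under the two normalized integrands. For $s\le b$ and $d\ge2$, the ratio of the first integrand to the second is nonincreasing in $u$, so $m_1\le m_2$. Hence $\psi/\omega$ is nonincreasing on $[0,b]$, which gives
$$s\,\psi(s)\ge\beta(\mathrm e^{bs}-1)\quad\text{on }[0,b],\qquad\beta=\frac{a(b)\,\mathrm e^{b^2/2}}{\mathrm e^{b^2}-1}.$$

For $\mathbf y$ in the support, $s=(\mathbf x-\mathbf y)\cdot\mathbf n$ lies in $[0,b]$, and $|\mathbf x'-\mathbf y|^2=|\mathbf x-\mathbf y|^2-2bs+b^2$. Since $|\mathbf x-\mathbf y|\ge s$,
$$\mathbf A(\mathbf x-\mathbf y)\cdot\mathbf n\ge s\,\psi(s)\,g(|\mathbf x-\mathbf y|)\ge\beta\big[\mathrm e^{b^2/2}g(|\mathbf x'-\mathbf y|)-g(|\mathbf x-\mathbf y|)\big].$$
Integrate, divide by $Z(\mathbf x)$, and add the same inequality with $\mathbf x$ and $\mathbf x'$ exchanged:
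$$(\mathbf v(\mathbf x)-\mathbf v(\mathbf x'))\cdot\mathbf n\ge\beta\Big[\mathrm e^{b^2/2}\Big(\frac{Z(\mathbf x')}{Z(\mathbf x)}+\frac{Z(\mathbf x)}{Z(\mathbf x')}\Big)-2\Big]\ge2\beta(\mathrm e^{b^2/2}-1).$$
The last expression equals $2a(b)/(1+g(b))$. The equality case follows by substitution. ∎

**Lemma 8.** Let $L>0$ and $\theta_L(t)=\sum_{n\in\mathbb Z}g(t-nL)$. For $0\le t\le L/2$,
$$0\le-\theta_L'(t)\,\theta_L(t)\le t\,\mathrm e^{-t^2}.$$

*Proof.* With $p=\mathrm e^{-2\pi^2/L^2}$, Poisson summation gives
$$\theta_L(t)=\frac{\sqrt{2\pi}}L\Big(1+2\sum_{n\ge1}p^{n^2}\cos\frac{2\pi nt}L\Big).\tag{12}$$
By Jacobi's triple product, this is a positive multiple of $\prod_{n\ge1}(1+2p^{2n-1}\cos(2\pi t/L)+p^{4n-2})$. So $\theta_L$ decreases on $[0,L/2]$. We next prove that, on this interval,
$$-\theta_L'(t)\,\theta_L(0)\le t\,g(t).\tag{13}$$

If $L\le2$, then $p<0.008$ and $t\le1$. By (12) and $|\sin x|\le|x|$, the left side of (13) is at most $1.04\cdot16\pi^3L^{-4}p\,t$. The coefficient of $t$ increases with $L$ on $(0,2]$. At $L=2$ it is less than $0.24<g(1)$, as required.

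If $L\ge2$ and $t>0$, put $x_n=nLt\le n^2L^2/2$. Pairing the terms $\pm n$ gives
$$\frac{-\theta_L'(t)}{t\,g(t)}=1+2\sum_{n\ge1}g(nL)\Big(\cosh x_n-n^2L^2\,\frac{\sinh x_n}{x_n}\Big).$$
Since $x\coth x\le1+x$, each bracket is at most $(1-n^2L^2/2)\sinh(x_n)/x_n\le-1$. The right side is thus at most $2-\theta_L(0)\le1/\theta_L(0)$. This proves (13).

Finally, put $M=\sqrt2L$ and $\tau=\sqrt2t$. Sorting the double sum for $\theta_L^2$ by the parity of the sum of its indices gives
$$\theta_L(t)^2=\theta_M(0)\,\theta_M(\tau)+\theta_M(M/2)\,\theta_M(M/2-\tau).$$
The last term increases with $t$. By (13), $-2\theta_L'\theta_L\le\sqrt2\,\tau g(\tau)=2t\,\mathrm e^{-t^2}$. ∎

**Theorem 2 (No collapse below the threshold).** Let $\mathbf f=\mathbf 0$. There are $C_1,h_1>0$, depending only on $d$ and $\rho^{\rm d}$, such that the following holds for $h\le h_1$ and every $N$. If $\mathbf W$ is smooth, compressible or not, and
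$$|\mathbf W|<(\kappa_d-C_1h^{d-1})K_{\rm p}h,$$
then a swarm whose initial diameter exceeds $s_dh$ keeps a diameter greater than $s_dh$ forever. In particular, for small $h$ and the initial positions of Theorem 1,
$$(\kappa_d-C_1h^{d-1})K_{\rm p}h\le W_{\rm c}\le C_0K_{\rm p}h.$$

*Proof.* Suppose that the diameter first equals $s_dh\le1$ at time $t_*$. There are finitely many pairs, so some pair $i,j$ is more than $s_dh$ apart along a sequence of times increasing to $t_*$. At $t_*$ this pair realizes the diameter, and its distance has nonpositive derivative.

Lift the configuration at $t_*$ isometrically to $\mathbb R^d$. For $|\mathbf z|\le1$ and $h\le1$, both $|k_h(\mathbf z)-\gamma_h(\mathbf z)|$ and $\int_h^\infty r|\nabla(k_r-\gamma_r)(\mathbf z)|\,\mathrm dr$ are bounded by a constant, and so is $\mathcal E\rho^{\rm d}$. Let $\nu$ be the empirical measure of the points $\mathbf x_l/h$. At these points $Z\ge g(s_d)$, so (1) and (11) give
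$$\mathbf u_l=K_{\rm p}h\,\mathbf v(\mathbf x_l/h)+O(K_{\rm p}h^d).$$
By Lemma 7, the derivative of $|\mathbf x_i-\mathbf x_j|$ at $t_*$ is at least
$$2\kappa_dK_{\rm p}h-CK_{\rm p}h^d-|\mathbf W(\mathbf x_i,t_*)|-|\mathbf W(\mathbf x_j,t_*)|.$$
This is positive for $C_1$ large, a contradiction. ∎

**Theorem 3 (Sharp threshold in the plane).** Let $d=2$, $\mathbf f=\mathbf 0$ and $h\le h_1$, and let the target be uniform. If the agents start on the $2^m\times2^m$ square grid, with any $m\ge1$, then
$$\kappa_2-C_1h\le\frac{W_{\rm c}}{K_{\rm p}h}\le\kappa_2.$$
For fixed $h$, the same bounds hold for every limit point of $W_{\rm c}/(K_{\rm p}h)$ along any sequence of collision-free initial configurations with $\mu(0)\to\lambda$ weakly.

*Proof.* The lower bounds follow from Theorem 2. For the upper bound, identify the plane with $\mathbb C$ and consider the square lattices
$$\Lambda_j=2\pi2^{-m}(1+\mathrm i)^j\,\mathbb Z[\mathrm i],\qquad j=0,\dots,2m.$$
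Here $\Lambda_0$ is the initial grid, and $\Lambda_{2m}$ is a single point of $\Omega$. Moreover, $\Lambda_{j-1}$ consists of $\Lambda_j$ and the centers of its cells. In stage $j$ we slide these centers along a diagonal onto $\Lambda_j$.

During this stage the swarm consists of equal clusters on $\Lambda_j\cup(\Lambda_j+\mathbf z)$. In the axes of $\Lambda_j$, whose spacing we call $L$, we have $\mathbf z=(t,t)$ with $0\le t\le L/2$. Let $P_r(\mathbf x)=\sum_{\mathbf y\in\Lambda_j}\gamma_r(\mathbf x-\mathbf y)$. This is a product of two theta functions, so Lemma 8, rescaled by $r$, gives $|\nabla P_r(\mathbf z)|\le|\nabla\gamma_r(\mathbf z)|$. Since $\nabla P_r(\mathbf 0)=\mathbf 0$ and $P_h\ge\gamma_h$, (1) and (11) yield
$$|\mathbf u_i|\le K_{\rm p}\frac{\int_h^\infty r|\nabla P_r(\mathbf z)|\,\mathrm dr}{P_h(\mathbf 0)+P_h(\mathbf z)}\le K_{\rm p}h\,\frac{a(|\mathbf z|/h)}{1+g(|\mathbf z|/h)}\le\kappa_2K_{\rm p}h.$$
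Lemma 4 proves the first claim.

For the second, note that $\min k_h>0$. The velocity field $K_{\rm p}\mathcal E\rho/\rho$ therefore depends continuously on $\mu$, from the weak topology to the uniform norm, and it vanishes at $\mu=\lambda$. Fix $m$ large and first move each agent straight to a nearest point of $\Lambda_0$. Far enough along the sequence, the inputs stay below $\kappa_2K_{\rm p}h$ during this motion. The resulting cluster masses tend to $4^{-m}$, so the inputs along the path above are at most $\kappa_2K_{\rm p}h+o(1)$. Lemma 4 applies again. ∎

## VI. Perturbations with bounded derivatives

We now fix the perturbation independently of the swarm. Let $\mathbf f=\mathbf 0$ and let the target be uniform. Let $N=n^d$ agents start on the grid $b\mathbb Z^d$, where $b=2\pi/n$, and let $h=Rb$ with $R\ge1$ fixed. The macroscopic bound (6) is then zero.

**Theorem 4 (Gain-independent error).** In this setting, the following statements hold.

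(i) Fix $K_{\rm p},T>0$ and a smooth divergence-free $\mathbf W$ with flow $X_t$. Then
$$\lim_{n\to\infty}\frac{\|e(\cdot,T)\|_2^2}{\|\rho^{\rm d}\|_2^2}=\int\sum_{\mathbf m\in\mathbb Z^d\setminus\{\mathbf 0\}}\exp\big(-4\pi^2R^2|DX_T(\mathbf y)^{-\top}\mathbf m|^2\big)\,\mathrm d\lambda(\mathbf y).\tag{14}$$

(ii) For every integer $l\ge0$ and every $\varepsilon>0$, there are $T$ and such a field with $\|\mathbf W\|_{C^l}\le\varepsilon$ for which (14) exceeds $1/\varepsilon$, whatever the gain.

*Proof.* (i) Constants may now depend on $R,K_{\rm p},T$ and $\mathbf W$. We compare the agents with the passive points $\mathbf z_i=X_t(\mathbf x_i(0))$, whose empirical measure we call $\nu$. Put $\boldsymbol\xi_i=\mathbf x_i-\mathbf z_i$ and $|\boldsymbol\xi|_p=(N^{-1}\sum_i|\boldsymbol\xi_i|^p)^{1/p}$. Regard $\mathbf G_i=(\mathcal E\rho)(\mathbf x_i)$ as a function of the configuration. Since $\rho(\mathbf x_i)\ge k_h(\mathbf 0)/N\ge c$, we have $|\mathbf u_i|\le C|\mathbf G_i|$.

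*Consistency.* Lift $X_t$ to $\mathbb R^d$. The vectors $\mathbf p=X_t(\mathbf y)-X_t(\mathbf y')$ and $\mathbf p'=DX_t(\mathbf y)(\mathbf y-\mathbf y')$ have length at least $c|\mathbf y-\mathbf y'|$ and differ by at most $C|\mathbf y-\mathbf y'|^2$. Join them by a path of length at most $C|\mathbf p-\mathbf p'|$ outside the open ball of radius $\min(|\mathbf p|,|\mathbf p'|)$. For $j=0,1$ and $r\ge h$, this gives
$$\frac1N\sum_{\mathbf y'\in b\mathbb Z^d}|D^j\gamma_r(\mathbf p)-D^j\gamma_r(\mathbf p')|\le Cb^d\sum_{\mathbf y'}\frac{|\mathbf y-\mathbf y'|^2}{r^{d+j+1}}\,\mathrm e^{-c|\mathbf y-\mathbf y'|^2/r^2}\le Cr^{1-j}.\tag{15}$$
If $\mathbf y$ is a grid point, then $\sum_{\mathbf y'}\nabla\gamma_r(\mathbf p')=\mathbf 0$ by oddness. Hence $|(\nabla k_r*\nu)(\mathbf z_i)|\le C$. Lemma 5, with $\Psi=X_t$ and $S$ the nearest grid point, bounds the same quantity by $Ch^2r^{-3}$. By (1), at the passive configuration,
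$$|\mathbf G_i|\le C\int_h^\infty r\min(1,h^2r^{-3})\,\mathrm dr\le Ch^{4/3}.$$

*Stability.* On the convex set $|\boldsymbol\xi|_\infty\le h$ we have $\operatorname{dist}(\mu,\lambda)\le Ch$. For a direction $\boldsymbol\zeta$, put $\boldsymbol\sigma=N^{-1}\sum_j\boldsymbol\zeta_j\delta_{\mathbf x_j}$ and $k=k_{h/\sqrt2}$. The derivative of $\mathbf G_i$ in that direction is
$$(D\mathcal E\rho)(\mathbf x_i)\,\boldsymbol\zeta_i-\big(k*\mathcal E\,\nabla\cdot(k*\boldsymbol\sigma)\big)(\mathbf x_i).$$
By (2), $|D^2k_r*(\mu-\lambda)|\le Chr^{-3}$ for $r\ge h$, so (1) gives $|D\mathcal E\rho|\le C$. By (3), $k*\mu\le C$, and Jensen's inequality yields
$$\|k*\boldsymbol\sigma\|_p\le C|\boldsymbol\zeta|_p,\qquad\frac1N\sum_i|(k*\phi)(\mathbf x_i)|^p\le C\|\phi\|_p^p.$$
By Lemma 3, $\mathbf G$ is therefore $C$-Lipschitz in $|\cdot|_p$ on this set.

Take $p=6d$. As long as $|\boldsymbol\xi|_\infty\le h$, we have $|\dot{\boldsymbol\xi}|_p\le C|\boldsymbol\xi|_p+Ch^{4/3}$. Gronwall's inequality gives
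$$|\boldsymbol\xi|_\infty\le N^{1/p}|\boldsymbol\xi|_p\le Ch^{7/6}.$$
For large $n$, this bound consequently holds on all of $[0,T]$.

*The limit.* By Lemma 1, $\|\rho-k_h*\nu\|_\infty\le C|\boldsymbol\xi|_\infty/h\to0$. Use (15) with $j=0$ and $r=h$, followed by Poisson summation and $\det DX_T=1$. Uniformly in $\mathbf y$,
$$(2\pi)^d\rho(X_T(\mathbf y),T)=\sum_{\mathbf m\in\mathbb Z^d}\exp\big(-2\pi^2R^2|DX_T(\mathbf y)^{-\top}\mathbf m|^2\big)\,\mathrm e^{\mathrm in\,\mathbf m\cdot\mathbf y}+o(1).$$
Subtract $1$, square, and integrate against $\lambda$, which $X_T$ preserves. The series converges absolutely and uniformly, and the cross terms tend to zero by the Riemann–Lebesgue lemma. This proves (14).

(ii) We work in the first two coordinates and leave the others fixed. Let $O$ be the rotation by $\pi/8$. Let $A_\tau$, $\tau\in[0,1]$, be a smooth path of matrices, constant near both ends, which first rotates $I$ into $O$ and then follows $O\operatorname{diag}(\beta,\beta^{-1})$ from $\beta=1$ to a large value $\beta_*$.

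Each ellipse $A_\tau\{|\mathbf y|\le2\}$ embeds in the torus. This is clear for rotations. Otherwise, suppose that $A_\tau\mathbf y=2\pi\mathbf m$ with $|\mathbf y|\le4$ and $\mathbf m\in\mathbb Z^2\setminus\{\mathbf 0\}$. Applying $O^\top$ and multiplying the two coordinates gives
$$8\ge|y_1y_2|=\sqrt2\,\pi^2\,|(m_1+m_2)^2-2m_1^2|\ge\sqrt2\,\pi^2,$$
which is false.

The linear field $\dot A_\tau A_\tau^{-1}\mathbf x$ is divergence-free. Multiply its quadratic stream function by a smooth cutoff in $|A_\tau^{-1}\mathbf x|$, equal to $1$ on $[0,1]$ and supported in $[0,2)$. This defines a smooth divergence-free field $\mathbf W_0$ on $\Omega$, whose flow equals $A_\tau$ on the unit disc.

Take $\mathbf W(\mathbf x,t)=T^{-1}\mathbf W_0(\mathbf x,t/T)$, extended by zero after time $T$. Keeping only the unit disc and the vectors $\mathbf m=(m_1,0,\dots,0)$, we see that (14) is at least
$$\frac1{4\pi}\sum_{m_1\ne0}\exp(-4\pi^2R^2m_1^2/\beta_*^2).$$
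Choose $\beta_*$ so that this exceeds $1/\varepsilon$, and then $T$ so that $\|\mathbf W\|_{C^l}\le\varepsilon$. ∎

**Remark.** The error in Theorem 4 lives at the scale of the bandwidth, since $\operatorname{dist}(\mu,\lambda)=O(h)$ up to time $T$. We do not know whether perturbations with small derivatives can also displace a macroscopic amount of mass from the target.

## VII. Conclusions

We showed that the macroscopic robustness estimate of [1] is not inherited by noiseless agents under the curl-free discretization with a Gaussian density estimate. For non-interacting agents starting on target, the collapse threshold has order $K_{\rm p}h$ uniformly in their number, and we found its leading constant for the uniform planar target. At fixed gain, refining the estimate thus lowers the tolerance to worst-case perturbations. Below the threshold we exclude collapse, but we do not prove that the error stays small.

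Other discretizations may behave differently. By the construction in Lemma 4, a divergence-free addition to the flux changes the inputs of distinct agents arbitrarily while leaving $q$ unchanged. A guarantee for finite swarms must therefore take into account how the flux is chosen.
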